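\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\tu}{\tilde u}
\newcommand{\tph}{\tilde\varphi}

\title{Super-Cycles That End:\\ A Fourth Type of Equilibrium in Vertical Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the impulse--regime switching game of A\"id, Campi, Li and Ludkovski, a producer moves a commodity price by impulses and a consumer switches its drift. The equilibria described by these authors have zero, one or infinitely many switches, so an established price cycle lasts for ever. We show that this classification is incomplete in the original linear--quadratic model. On an open set of parameters, with a positive proportional impulse cost, small fixed costs and small volatility $\sigma$, we construct a pure feedback Nash equilibrium in which the number of cycles is finite and geometrically distributed, with a mean exponentially large in $1/\sigma^2$. The producer ends the last cycle with one impulse, and the price settles in a range it has never visited. In the same asymptotic regime, an explicit curve separates these equilibria from perpetual ones. For symmetric drifts, the curve is sharp within a class of isolated cycles near the consumer's preferred price. Finally, we exhibit two markets, one of each kind, that cannot be told apart without observing exponentially many cycles.
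\end{abstract}

\tableofcontents

\section{Introduction}

Real commodity prices move around their trend in waves that take decades to complete; see Erten and Ocampo (2013) \cite{EO} and Jacks (2013) \cite{J}. The historical record contains only a handful of these super-cycles. A firm that invests for the long run therefore needs a model to tell it whether to count on their return.

A\"id, Campi, Li and Ludkovski (2020) \cite{ACLL} explain super-cycles by competition along the supply chain. An upstream producer changes his capacity, which makes the price jump. A downstream consumer moves between expansion and contraction of her demand, which reverses the price trend. Both have concave quadratic profit rates. The authors derive smooth-pasting systems and solve them numerically for fixed impulse costs. They find three types of threshold profile, with zero, one or infinitely many switches, and they leave open whether other families exist. According to this list, a market that has switched three times will go on switching for ever.

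In this paper we show that the same model supports super-cycles that repeat for a very long time and then stop. The mechanism is the proportional part of the impulse cost, which is allowed in \cite{ACLL} but set to zero in the examples. With such a cost, it is expensive to hold a high price against a falling trend. The producer may then tolerate a cycle at low prices, because the consumer pays for running it. If a shock carries the price far enough up, however, he prefers to lift it further and defend it permanently.

Two dimensionless numbers govern this choice: the proportional cost $k$, and an adjusted gap $z$ between the players' preferred prices. Put
\[
k^*(z)=2(e^z-1-z),\qquad z>0 .
\]
Our main results hold for nearly symmetric drifts and switching costs, when the switching costs, the fixed impulse cost and the volatility are taken small in that order.
\begin{itemize}
\item[(i)] If $z^2<k<k^*(z)$, there is an equilibrium with a geometric number of cycles, whose mean is exponential in $1/\sigma^2$ (Proposition~\ref{p:end}).
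\item[(ii)] If $k>k^*(z)$, there is an equilibrium with a perpetual cycle (Proposition~\ref{p:perp}).
\item[(iii)] The bound in (ii) cannot be lowered in the following sense. With symmetric drifts and $z^2<k<k^*(z)$, every equilibrium cycle near the consumer's preferred price ends, provided it keeps a fixed distance from the impulse regions and the consumer never starts an expansion above its lower threshold (Proposition~\ref{p:sharp}).
\item[(iv)] There are markets of kinds (i) and (ii) that no test can distinguish, from prices and regimes, in fewer than exponentially many cycles (Proposition~\ref{p:test}).
\end{itemize}
The equilibria are exact and hold from every initial state. This takes more thresholds than are used in \cite{ACLL}. Proposition~\ref{p:ansatz} shows that one bounded continuation interval per regime rules out (i), and that the cyclic profile of \cite{ACLL} needs to be modified at states off its cycle.

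Apart from \cite{ACLL}, the closest work is Li and Ludkovski (2018) \cite{LL}. In their switching game the regime can also be absorbed, but this is due to a transient exogenous factor. Here the price is bounded and absorption is a player's decision. Boundaries at which a single controller jumps across his action region appear, under the name of repelling boundaries, in De Angelis, Ferrari and Moriarty (2015) \cite{DFM}. Impulses that provoke the opponent's action are studied by Campi and De Santis (2020) \cite{CD} and noted in \cite{ACLL}. Exponential lifetimes are typical of small-noise systems; see Freidlin and Wentzell (2012) \cite{FW}, and Yuan et al.\ (2026) \cite{Y} for a business-cycle model. Our verification argument follows A\"id et al.\ (2020) \cite{ABCCV}, and our terminal policy is a control band in the sense of Constantinides and Richard (1978) \cite{CR}. The boundary-layer technique is standard. To our knowledge, results (i)--(iv) are new.

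Section~\ref{s:model} recalls the game and Section~\ref{s:br} discusses best responses. Section~\ref{s:eq} presents the equilibria, Section~\ref{s:case} gives the statistical lower bound, and Section~\ref{s:conc} concludes. Proofs are collected in Section~\ref{s:proofs}.

\section{The model}\label{s:model}

\subsection{Description}

In \cite{ACLL}, player $r\in\{p,c\}$ earns a constant minus $a_r(X-\bar X_r)^2$ per unit of time and discounts at rate $\beta$. The price $X$ has volatility $\sigma$, and drift $\mu_+>0$ in expansion or $\mu_-<0$ in contraction. An impulse $\xi$ costs the producer $\kappa_0+\kappa_1|\xi|$. Leaving regime $i\in\{+,-\}$ costs the consumer $h_i>0$.

\paragraph{Units:} Let $\bar\mu=(\mu_+-\mu_-)/2$. We measure time in units of $1/\beta$ and player $r$'s money in units of $a_r\bar\mu^2/\beta^3$. We measure the price in units of $\bar\mu/\beta$, from the origin $\bar X_p-\beta\kappa_1/(2a_p)$. Set
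\[
\eps=\frac{\beta\sigma^2}{2\bar\mu^2},\qquad k=\frac{\beta^2\kappa_1}{a_p\bar\mu},\qquad
\kappa=\frac{\beta^3\kappa_0}{a_p\bar\mu^2},\qquad z=\frac{\beta(\bar X_p-\bar X_c)}{\bar\mu}-\frac k2 .
\]
We keep the letters $\mu_i,h_i$ for the rescaled values, so that $\mu_+-\mu_-=2$. The discount rate is now $1$ and an impulse costs $\kappa+k|\xi|$. Up to additive constants, the profit rates are
\[
\pi_p(x)=-x^2+kx+k,\qquad \pi_c(x)=-(x+z)^2 .
\]
The game is determined by $\eps$ and $\vartheta=(z,k,\kappa,h_+,h_-,\mu_+)$.

\paragraph{Plays and objective functions:} A \emph{play} from the state $(x,i)$ is a sequence of stopping times $0=\tau_0\le\tau_1\le\tau_2\le\cdots$ tending to infinity. Each finite $\tau_n$, $n\ge1$, carries one $\mathcal F_{\tau_n}$-measurable move, which is an impulse or a switch. Between moves the regime $I_t$ is constant and
\[
dX_t=\mu_{I_t}\,dt+\sqrt{2\eps}\,dW_t .
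\]
The market \emph{rests} at the states $(X_t,I_t)$ with $\tau_n\le t<\tau_{n+1}$. The payoff $J_r\in[-\infty,\infty)$ is the expectation of $\int_0^\infty e^{-t}\pi_r(X_t)\,dt$ minus the discounted costs of player $r$'s moves. We write $S$ for the total number of switches, and
\[
L_i y=\eps y''+\mu_i y'-y .
\]

\subsection{Equilibrium}

A rule for the producer consists of closed sets $P_\pm$ and Borel target maps $T_i:P_i\to\R$. A rule for the consumer consists of closed sets $C_\pm$ at positive distance from each other. The \emph{continuation set} of regime $i$ is $\R\setminus(P_i\cup C_i)$.

A play \emph{obeys the consumer's rule} if switches occur only from states $(x,i)$ with $x\in C_i$, and the market never rests at such a state. It \emph{obeys the producer's rule} if impulses occur only from states with $x\in P_i$ and lead to $T_i(x)$, and the market neither rests nor switches at such a state. Thus the producer has priority, as in \cite{ACLL}.

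\begin{definition}[Feedback Nash equilibrium]
A pair of rules is an equilibrium if, from every initial state:
\begin{enumerate}
\item there is a play obeying both rules, with finite payoffs, in which no player moves twice at one instant;
\item this play maximizes $J_p$ among plays obeying the consumer's rule, and maximizes $J_c$ among plays obeying the producer's rule.
\end{enumerate}
\end{definition}

As in the best-response problems of \cite{ACLL}, a deviating player faces the opponent's feedback rule. Deviations may depend on the whole history, and we allow them several moves at one instant.

On $P_i$ the consumer's rule is never carried out, so she can make threats there at no cost. Let $w_\pm$ be her equilibrium payoffs. We call an equilibrium \emph{free of empty threats} if $w_{-i}-h_i\ge w_i$ on $P_i\cap C_i$ and $w_{-i}-h_i\le w_i$ on $P_i\setminus C_i$. She would then be willing to follow her rule even if she moved first.

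\subsection{Illustration of the mechanism}

The following heuristic explains the two bounds on $k$. Ignore noise and fixed costs, and take $\mu_\pm=\pm1$. By switching, the consumer keeps the price at her preferred level $-z$, which is worth $\pi_p(-z)$ to the producer. He could instead hold the price at $0$ in contraction, paying $k$ per unit of time. This is worth $\pi_p(0)-k=0$.

Lifting the price from $-z$ to $0$ costs $kz$. He therefore tolerates the cycle when $\pi_p(-z)>-kz$, that is, when $k>z^2$. Starting from $0$, letting the price slide down to the cycle is worth
\[
\int_0^z e^{-t}\pi_p(-t)\,dt+e^{-z}\pi_p(-z)=(k+2z+2)e^{-z}-2 .
\]
He therefore defends the high price when $k<k^*(z)$. Since $k^*(z)>z^2$, both arrangements can be stable at once. With noise, the price eventually escapes from the cycle, and the producer's impulses prevent it from returning.

\section{Best-response functions}\label{s:br}

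\subsection{Limits of the threshold ansatz}

\begin{prop}\label{p:ansatz}
The following hold for all parameter values.
\begin{itemize}
\item[(a)] If both continuation sets of an equilibrium are bounded intervals, then almost surely $S\le2$ or $S=\infty$.
\item[(b)] No equilibrium has $P_+=(-\infty,\ell]$ with a single target, $P_-=[b,\infty)$, $C_-=(-\infty,y_\ell]$ and $C_+=[y_h,\infty)$, where $\ell<y_\ell<y_h<b$.
\end{itemize}
\end{prop}

Part (a) explains why terminating cycles do not appear in \cite{ACLL}. The profile in (b) is their Type~I. It fails only because of deviations from states that the cycle never visits, and Proposition~\ref{p:perp} shows how to repair it in our parameter range.

\subsection{Verification}

\begin{prop}\label{p:ver}
Suppose that $P_\pm,C_\pm$ are finite unions of intervals and that the sets $\R\setminus P_\pm$ are bounded. Suppose that from every state some play obeys both rules, with no player moving twice at one instant. Let $v_\pm$ be Lipschitz functions and $w_\pm$ bounded functions such that:
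\begin{itemize}
\item[(V1)] On the closure of each component of $\R\setminus C_i$, $v_i$ is $\mathcal C^1$ and piecewise $\mathcal C^2$. There $L_iv_i+\pi_p\le0$, with equality off $P_i$.
\item[(V2)] $v_i(x)\ge v_i(y)-\kappa-k|y-x|$ for all $x,y$, with equality if $x\in P_i$ and $y=T_i(x)$.
\item[(V3)] $v_i\ge v_{-i}$ on $C_i$, with equality on $C_i\setminus P_i$.
\item[(W1)] From each component of $\R\setminus P_i$, $w_i$ extends to the closure as a $\mathcal C^1$, piecewise $\mathcal C^2$ function. There $L_iw_i+\pi_c\le0$, with equality off $C_i$. At an endpoint $w_i$ is at most this extension, with equality if the endpoint bounds a continuation interval.
\item[(W2)] $w_i=w_i\circ T_i$ on $P_i$.
\item[(W3)] $w_i\ge w_{-i}-h_i$ off $P_i$, with equality on $C_i\setminus P_i$.
\end{itemize}
Then the rules form an equilibrium with payoffs $v_\pm$ and $w_\pm$.
\end{prop}

\section{Equilibria}\label{s:eq}

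Given $z$ and $k$, we say that a statement holds \emph{for small frictions} if it holds for every sufficiently small $h>0$, then every sufficiently small $\kappa>0$, and then all $(\eps,\vartheta)$ with $\eps>0$ sufficiently close to $(0,\vartheta_0)$, where
\[
\vartheta_0=(z,k,\kappa,h,h,1).
\]
Such a statement holds in particular on a nonempty open set of the original parameters.

\subsection{Type IV -- Terminating}

Consider the rules in Table~\ref{t:rules}, where $p'<q<q^*<y_1$ and
\[
\ell<r_0<y_0<\ell^*<y_\ell<y_h<p'<p<a<a^*<y_1<b^*<y_2<r_2<b .
\]
The cycle uses the continuation intervals $(\ell,y_h)$ in expansion and $(y_\ell,p)$ in contraction. The terminal band is the interval $(a,b)$ in contraction. The other continuation intervals are reached only after a deviation or from other initial states.

\begin{table}[ht]
\centering
\begin{tabular}{l|lll|l}
\hline\hline
Regime & \multicolumn{3}{c|}{Components of $P_i$ and their targets} & $C_i$\\ \hline
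$+$ & $(-\infty,\ell]\to\ell^*$ & $[p',q]\to q^*$ & $[r_2,\infty)\to b^*$ & $[y_h,q]\cup[y_1,y_2]$\\
$-$ & $(-\infty,r_0]\to\ell^*$ & $[p,a]\to a^*$ & $[b,\infty)\to b^*$ & $[y_0,y_\ell]$\\
\hline\hline
\end{tabular}
\caption{The rules of a terminating equilibrium.}\label{t:rules}
\end{table}

\begin{prop}\label{p:end}
Let $z>0$ and $z^2<k<k^*(z)$. For small frictions, the game has an equilibrium of the form in Table~\ref{t:rules}. From the state $(y_\ell,+)$ it has the following properties.
\begin{itemize}
\item[(a)] $\PP(S=2n-1)=\alpha(1-\alpha)^{n-1}$ for all $n\ge1$, where
\[
\alpha=\frac{e^{\nu y_h}-e^{\nu y_\ell}}{e^{\nu p}-e^{\nu y_\ell}}\in(0,1),\qquad \nu=\frac{|\mu_-|}{\eps}.
\]
\item[(b)] The price stays in $[\ell,p]$ until the producer lifts it from $p$ to $a^*$. From then on the market is in contraction and the price stays in $[a,b]$.
\item[(c)] As $(\eps,\vartheta)\to(0,\vartheta_0)$, both $y_h-y_\ell$ and $p-y_h$ have positive limits, and $\eps\log\E[S]$ has the same limit as $p-y_h$.
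\end{itemize}
Moreover, for every $z>0$ there are $k,h,\kappa>0$ such that these conclusions hold near $(0,\vartheta_0)$ for an equilibrium free of empty threats.
\end{prop}

By (c), the amplitude of the cycles does not shrink with the noise, while their expected number grows exponentially. For the last assertion we take $k$ close to $k^*(z)$. The construction for general $k$ does use a costless threat, at states that the play from $(y_\ell,+)$ never visits.

\subsection{Type I -- Perpetual}

\begin{prop}\label{p:perp}
Let $z>0$ and $k>k^*(z)$. For small frictions, the game has an equilibrium free of empty threats in which $S=\infty$ almost surely. Its rules have the form in Table~\ref{t:rules}, with the middle components of $P_\pm$ removed and $C_+=[y_h,y_2]$.
\end{prop}

\subsection{The boundary between the two types}

Since equilibria need not be unique, other rules might sustain a perpetual cycle below $k^*(z)$. We exclude this for cycles of the shape considered so far. A pair of rules has a \emph{$\delta$-isolated cycle} on $[y_\ell,y_h]$ if
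\[
y_\ell=\max C_-,\qquad C_+\cap[y_\ell-\delta,y_h]=\{y_h\},\qquad (P_+\cup P_-)\cap[y_\ell-\delta,y_h+\delta]=\emptyset .
\]
Nothing else is assumed about the action sets or the targets. The equilibria above have such cycles, with $\delta$ independent of $\eps$.

\begin{prop}\label{p:sharp}
Let $\mu_\pm=\pm1$, $z>0$ and $z^2<k<k^*(z)$. There is $\varrho>0$ such that the following holds for all small $\kappa$, all $\delta>0$, all $\eps<\eps_0(\kappa,\delta)$ and all $h_\pm>0$. In every equilibrium with a $\delta$-isolated cycle on $[y_\ell,y_h]\subset[-z-\varrho,-z+\varrho]$, the consumer almost surely switches at $y_h$ only finitely many times.
\end{prop}

\section{Case study: can the end of a cycle be foreseen?}\label{s:case}

Take $z=1$, so that the terminating range is $1<k<2e-4\approx1.44$. As the frictions vanish, $y_h\to-z$ and $p$ tends to the root in $(-z,0)$ of
\[
(p^2-2p+2)e^p=(k+2z+2)e^{-z}
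\]
(see Step 2 in Section~\ref{s:constr}). For $k=5/4$ the root is about $-0.70$, so the expected number of cycles grows roughly like $e^{0.3/\eps}$. For $k=3/2$ the cycle is perpetual. An observer who does not know the firms' costs may be unable to tell the two situations apart.

\begin{prop}\label{p:test}
Let $z>0$ and $z^2<k<k^*(z)<k'$. Fix $h$ and then $\kappa$ sufficiently small. There are $\delta>0$ and, for small $\eps$, numbers $(z_\eps,h_\eps)\to(z,h)$ with the following property. Start from $(y_\ell,+)$ the terminating equilibrium for $(z,k,\kappa,h,h,1)$ and the perpetual equilibrium for $(z_\eps,k',\kappa,h_\eps,h_\eps,1)$. For every $n$ and every test between them based on the path of $(X,I)$ up to the $n$-th switch, the two error probabilities sum to at least
\[
1-ne^{-\delta/\eps}.
\]
\end{prop}

This matters for applications of the stationary price law, such as the analysis of vertical integration in \cite{ACLL}. In a terminating equilibrium, that law gives no weight to any price observed during the cycles.

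\section{Conclusion}\label{s:conc}

The list of zero, one or infinitely many switches does not exhaust the equilibria of the vertical competition game. With proportional impulse costs and small frictions, a super-cycle can repeat exponentially often and still end with probability one. For symmetric drifts and isolated cycles near the consumer's preferred price, the curve $k=k^*(z)$ marks where perpetual cycles become possible. Our smallness conditions are not explicit. We leave open whether terminating cycles also occur when the impulse cost is purely fixed.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:ansatz}}

(a) Call a regime absorbing if neither endpoint of its continuation interval triggers a switch, either directly or just after an impulse. Once the market rests in an absorbing regime, it never switches again. In a non-absorbing regime it almost surely does, because each passage through the interval ends at either endpoint with positive probability and there are at most two restarting points.

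The consumer does not move twice at one instant, so after each switch the market rests in the new regime. The first two switches enter both regimes. If a third occurs, neither regime is absorbing, and then $S=\infty$ almost surely.

(b) Let $w_\pm$ be the consumer's payoffs. By the strong Markov property, $w_+$ is constant on $(-\infty,\ell]$, is continuous at $\ell$, and solves $L_+w_++\pi_c=0$ on $(\ell,y_h)$. Also $w_-=w_+-h_-$ on $(-\infty,y_\ell]$.

From $(x,-)$ with $x<y_\ell$, she may postpone her switch until the price leaves $(x-\delta,x+\delta)$. For $x\in(\ell,y_\ell)$, letting $\delta\downarrow0$ gives
\[
0\ge L_-w_-(x)+\pi_c(x)=h_--2w_+'(x).
\]
Hence $w_+'(\ell+)\ge h_-/2>0$. For $x=\ell$, the same deviation gains $w_+'(\ell+)\delta/2+O(\delta^2)$, which is positive for small $\delta$. \qed

\subsection{Proof of Proposition~\ref{p:ver}}

Take a play that obeys the consumer's rule and has $J_p>-\infty$. Between moves, the price stays in the closure of one component of $\R\setminus C_i$, where It\^o's formula applies to $v_i$. The stochastic integral is a martingale because $v_i'$ is bounded. Using (V1) between moves, (V2) at impulses and (V3) at switches, we obtain
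\[
v_i(x)\ge\E\Big[\int_0^te^{-s}\pi_p(X_s)\,ds-\sum_{\text{impulses},\ \tau_n\le t}e^{-\tau_n}(\kappa+k|\xi_n|)+e^{-t}v_{I_t}(X_t)\Big].
\]
Since $J_p>-\infty$, we have $\int_0^\infty e^{-t}\E[X_t^2]\,dt<\infty$. The last term therefore tends to zero along a sequence $t\to\infty$, and $v_i(x)\ge J_p$.

For plays that obey the producer's rule, the same argument with (W1)--(W3) gives $w_i(x)\ge J_c$. Condition (W3) suffices because no switch is made from $P_i$. For the play that obeys both rules, all these inequalities are equalities and the price is bounded. Its payoffs are therefore $v_i(x)$ and $w_i(x)$. \qed

\subsection{Proofs of Propositions~\ref{p:end} and~\ref{p:perp}}\label{s:constr}

Put $u_i=v_i-kx$ and $\tu_i=u_i+2kx$. A tilde will always denote the addition of $2kx$. Then
\[
L_iv_i+\pi_p=L_iu_i+f_i,\qquad f_i(x)=k(1+\mu_i)-x^2 .
\]
The inequality in (V2) says that $u_i(y)-u_i(x)\le\kappa$ for $y>x$, and $\tu_i(y)-\tu_i(x)\le\kappa$ for $y<x$. For the consumer, put
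\[
G=w_+-w_-+h_+,\qquad H=h_++h_- .
\]
The inequalities in (W3) say that $G\ge0$ off $P_+$ and $G\le H$ off $P_-$. We construct $u_i$ and $w_i$ on the closed continuation intervals. Elsewhere they are defined by the equalities in (V2), (V3), (W2) and (W3).

\paragraph{Outer solutions and layers.} One root $\theta_i$ of $\eps\theta^2+\mu_i\theta=1$ tends to $1/\mu_i$ as $\eps\to0$. The other is $-\lambda_+$ in expansion and $\lambda_-$ in contraction, where $\eps\lambda_i\to1$ as $(\eps,\vartheta)\to(0,\vartheta_0)$. We omit the index of $\lambda$ when the regime is clear.

An \emph{outer solution} of $L_iu+f_i=0$ or $L_iw+\pi_c=0$ is the quadratic particular solution plus a multiple of $e^{\theta_ix}$. It has one free coefficient, and it is smooth in all variables up to $\eps=0$. We write $\ph$ for the producer's outer solutions and $\om$ for the consumer's. At $(0,\vartheta_0)$ they satisfy
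\begin{equation}\label{e:outer}
\begin{aligned}
\ph'&=\ph+x^2-2k, &\qquad \om'&=\om-\pi_c &&\text{in expansion},\\
\ph'&=-\ph-x^2, & \om'&=\pi_c-\om &&\text{in contraction}.
\end{aligned}
\end{equation}
On an interval, the general solution is an outer solution plus a multiple of the \emph{layer} $E_{x_0}(x)=e^{-\lambda|x-x_0|}$. Here $x_0$ is the left endpoint in expansion and the right endpoint in contraction. The amplitudes $\gamma,\gamma'$ below are separate unknowns on each interval. We use two facts.

\begin{itemize}
\item[(F1)] Each system below extends continuously to $\eps=0$, together with its Jacobian in the unknowns. Indeed $\lambda^nE_{x_0}(x)\to0$ for every $n$ when $x$ stays away from $x_0$, and $\lambda^{-1}\log\lambda\to0$. We solve the system at $(0,\vartheta_0)$ one block of unknowns at a time, each block having an invertible Jacobian. The implicit function theorem then gives a solution for nearby $(\eps,\vartheta)$, continuous in these parameters. Away from $x_0$, the resulting functions converge with all derivatives to their outer limits. We use the same letters for the unknowns and their limits.

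\item[(F2)] Let $y=\ph+\gamma E_{x_0}$ on an interval with endpoint $x_0$, on which $|\ph''|<\lambda|\ph'|$. Then $(y'/E_{x_0})'=(\ph''\pm\lambda\ph')/E_{x_0}$ never vanishes, where the plus sign holds for a left endpoint. So $y'$ has at most one zero, and at such a zero $y''=\ph''\pm\lambda\ph'$. Seen from $x_0$, $y'$ has the sign of $-\ph'$ before that zero and the sign of $\ph'$ beyond it. The same holds for $\tph$ and $\om$.
\end{itemize}

In contraction, the producer's outer solutions at $(0,\vartheta_0)$ are
\[
\Phi_C(x)=-(x^2-2x+2)+Ce^{-x},\qquad \Phi_C'(x)=e^{-x}\big(2(1-x)e^x-C\big),\qquad \Phi_C''=-\Phi_C'-2x .
\]
The function $2(1-x)e^x$ increases from $0$ to $2$ on $(-\infty,0]$ and decreases afterwards. For $C>0$, the derivative $\Phi_C'$ is strictly concave and tends to $-\infty$ as $x\to\infty$.

\paragraph{Step 1: the terminal band.} On $[a,b]$, let $u_-=\ph+\gamma\lambda^{-1}E_b$ and $w_-=\om+\gamma'E_b$. Impose
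\begin{align}
u_-'(a)=u_-'(a^*)&=0, & u_-(a^*)-u_-(a)&=\kappa, & w_-(a)&=w_-(a^*),\label{e:low}\\
\tu_-'(b)=\tu_-'(b^*)&=0, & \tu_-(b^*)-\tu_-(b)&=\kappa, & w_-(b)&=w_-(b^*).\label{e:up}
\end{align}
In the limit $\ph=\Phi_C$. For $0<C<2$, the function $\Phi_C'$ has two simple zeros $a<0<a^*$, with $\Phi_C''(a)=-2a>0$. The difference $\Phi_C(a^*)-\Phi_C(a)$ has derivative $e^{-a^*}-e^{-a}<0$ in $C$ and vanishes as $C\uparrow2$. For small $\kappa$ this determines $C$, and $a,a^*\to0$ as $\kappa\to0$. By \eqref{e:outer}, $\ph(a)=-a^2$.

The last equation of \eqref{e:low} determines $\om$, because $e^{-a}\ne e^{-a^*}$. By Rolle's theorem $\om'$ vanishes in $(a,a^*)$. So as $\kappa\to0$, $\om$ converges to the outer solution with $\om'(0)=0$. That solution has
\[
\om(0)=-z^2,\qquad \om''(x)=-2(1-e^{-x})-2ze^{-x}<0\quad(x\ge0).
\]

We turn to \eqref{e:up}. By concavity, $\ph'$ crosses the level $-2k$ exactly once to the right of $a$. Call this point $b^*$. We have $2k-2b^*=\ph''(b^*)<0$, so $b^*>k$. The equation $\tph(b^*)-\tph(b)=\kappa$ has one root $b>b^*$. It satisfies $\tph'(b)<0$, and $b-b^*\to0$ as $\kappa\to0$. For small $\kappa$, we thus have $\om''<0$ on $[a,b]$. Finally $\gamma=-\tph'(b)$ and $\gamma'=\om(b^*)-\om(b)>0$.

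\paragraph{Step 2: the cycle.} On $[\ell,y_h]$, let $u_+=\ph_++\gamma\lambda^{-1}E_\ell$ and $w_+=\om_++\gamma'E_\ell$. In contraction, use the same form with outer parts $\ph_-,\om_-$. The interval is $[y_\ell,p]$ in the terminating case and $[y_\ell,b]$ in the perpetual case. Impose
\begin{equation}\label{e:cyc}
G(y_\ell)=H,\quad G(y_h)=0,\quad G'(y_\ell)=G'(y_h)=0,\quad u_+=u_-\ \text{at }y_\ell\text{ and }y_h,
\end{equation}
and impose \eqref{e:low} with $(u_+,w_+,\ell,\ell^*)$ in place of $(u_-,w_-,a,a^*)$. In the perpetual case add \eqref{e:up}. In the terminating case add
\begin{equation}\label{e:p}
u_-(p)=u_-(a),\qquad u_-'(p)=0,\qquad w_-(p)=w_-(a),
\end{equation}
where the values at $a$ come from Step 1.

\emph{The switching thresholds.} Define $d>0$ by $h=4(d-\tanh d)$, and put $s=x+z$. In the limit, the first four equations of \eqref{e:cyc} are solved by
\[
y_\ell=-z-d,\qquad y_h=-z+d,\qquad \om_\pm=-(s^2\pm2s+2)+\frac{2e^{\pm s}}{\cosh d}.
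\]
Indeed, $G=h-4s+4\sinh s/\cosh d$ decreases strictly from $2h$ to $0$ on $[y_\ell,y_h]$. Its derivative vanishes at both ends, and $G''(y_h)=-G''(y_\ell)=4\tanh d>0$. The matrix of the values of $e^x$ and $e^{-x}$ at $y_\ell,y_h$ is invertible, so the Jacobian of this block is invertible. Direct differentiation also gives
\begin{equation}\label{e:om}
\om_-'(y_h)=-\tfrac h2,\quad \om_-''<0\ \text{on }[y_h,\infty);\qquad
\om_+'(y_\ell)=\tfrac h2,\quad \om_+''<0\ \text{on }(-\infty,y_\ell].
\end{equation}

The last two equations of \eqref{e:cyc} determine $\ph_\pm$ through the same matrix. Replace one of them by a divided difference. As $h\to0$ they converge to the nonsingular system $\ph_+=\ph_-$, $\ph_+'=\ph_-'$ at $-z$. Writing $\ph_-=\Phi_{\hat C}$ and using \eqref{e:outer}, we find
\begin{equation}\label{e:C}
\ph_\pm(-z)\to k-z^2,\qquad \ph_\pm'(-z)\to-k,\qquad \hat C\to(k+2z+2)e^{-z}.
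\end{equation}
For small $h$ we therefore have $y_h<0$, and $\hat C<2$ or $\hat C>2$ according as $k<k^*(z)$ or $k>k^*(z)$.

\emph{The lower end.} We have $\ph_+''=\ph_+'+2x\le2y_h<0$ wherever $x\le y_h$ and $\ph_+'\le0$. Hence $\ph_+'$ has exactly one zero $\ell^*$ to the left of $y_h$, and this zero is simple. Moreover $\ph_+'>0$ to its left, and $-2k<\ph_+'<0$ on $(\ell^*,y_h]$. As $h\to0$, $\ell^*$ converges to a point below $-z$. For small $\kappa$, the equation $\ph_+(\ell^*)-\ph_+(\ell)=\kappa$ has a simple root $\ell<\ell^*$, which tends to $\ell^*$ as $\kappa\to0$. The amplitudes are $\gamma=\ph_+'(\ell)$ and $\gamma'=\om_+(\ell^*)-\om_+(\ell)>0$.

\emph{The upper end, perpetual case.} Since $\hat C>2$, we have $\ph_-'<0$ everywhere. Also $\ph_-'(y_\ell)>-2k$. So \eqref{e:up} is solved as in Step 1. In this case we write $(\ph,\om)$ for $(\ph_-,\om_-)$.

\emph{The upper end, terminating case.} Here $\ph_-(y_h)>0>\hat C-2=\ph_-(0)$. By \eqref{e:outer}, $\ph_-'<0$ wherever $x<0$ and $\ph_-\ge0$. So $\ph_-$ has exactly one zero in $(y_h,0)$, and it is simple. For small $\kappa$, the equation $\ph_-(p)=-a^2$ has a simple root $p<a$ near this zero. On $[y_\ell,p]$ we have $\ph_-'<0$ and $\ph_-''=-\ph_-'-2x>0$, hence $-2k<\ph_-'<0$.

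The producer's amplitude at $p$ is $-\ph_-'(p)>0$. The consumer's is $-\Gamma$, where $\Gamma=\om_-(p)-\om(a)$. As $h,\kappa\to0$, the difference $\om_-(0)-\om(a)$ tends to $2(e^{-z}-1+z)>0$. Since $\om_-$ is decreasing on $[y_h,\infty)$, we may assume that
\begin{equation}\label{e:gap}
\om_-(x)-\om(a)>2h\quad\text{on }[y_h,0].
\end{equation}
In particular $\Gamma>2h$.

In both cases, by taking $h$ and then $\kappa$ small, we also have $\kappa<2k$ and
\begin{equation}\label{e:small}
\om'(b^*)<-h,\qquad \om_+'(\ell^*)>h,\qquad \om(b^*)-\om(b)<2h,\qquad \om_+(\ell^*)-\om_+(\ell)<2h .
\end{equation}

\emph{The variant without empty threats.} For the last assertion of Proposition~\ref{p:end}, we choose $k$ after $h$. Note that $\Phi_2(-h)>0$, and that \eqref{e:C} is locally uniform in $k$. By continuity we can pick $k=k(h)\to k^*(z)$ such that $\hat C<2$ and $\Phi_{\hat C}(-h)>0$. Since $k^*(z)>z^2$, everything said about the terminating case still holds. In addition, $-h<p<a$ for small $\kappa$. We refer to this choice as \emph{the variant}.

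\paragraph{Step 3: the outermost intervals.} On $[y_2,r_2]$, let $u_+=\ph_2+\gamma E_{y_2}$ and $w_+=\om_2+\gamma'\lambda^{-1}E_{y_2}$. Replace the unknown $r_2$ by $\eta>0$ through
\[
r_2=y_2+\lambda^{-1}\log(\lambda/\eta),
\]
so that $E_{y_2}(r_2)=\eta/\lambda$. Impose
\begin{gather*}
G(y_2)=G'(y_2)=0,\qquad w_+(r_2)=w_-(b^*)-h_+,\\
u_+(y_2)=u_-(y_2),\qquad \tu_+(r_2)=\tu_-(b^*)-\kappa,\qquad \tu_+'(r_2)=0 .
\end{gather*}
In the limit, the first line reads
\[
\om_2(y_2)=\om(y_2)-h=\om(b^*)-h,\qquad \gamma'=\om_2'(y_2)-\om'(y_2).
\]
It has the simple root $y_2=b^*$, which then determines $\om_2$ and $\gamma'$. The second line gives successively $\tph_2(b^*)=\tph(b^*)-\kappa$, $\gamma=\kappa$ and $\eta=\tph_2'(b^*)/\kappa$. By \eqref{e:outer} and \eqref{e:small},
\[
\tph_2'(b^*)=2k-\kappa>0,\qquad \om_2'(b^*)=-\om'(b^*)-h>0 .
\]
Thus $\eta>0$ and (F1) applies.

We need the target $b^*$ to lie in $C_+$. For small $\eps>0$,
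\[
w_-(b^*)-w_-(y_2)=w_+(r_2)-w_+(y_2)=\frac{\log\lambda}{\lambda}\big(\om_2'(b^*)+o(1)\big)>0 .
\]
Since $w_-$ is decreasing near $b^*$, this gives $b^*<y_2<r_2<b$.

The reflection $x\mapsto k-x$ preserves $\pi_p$, exchanges the regimes, and exchanges $u$ and $\tu$ up to constants. The argument just given used only $\tph'(b^*)=0$, $\om'(b^*)<-h$ and $\kappa<2k$. The mirror conditions $\ph_+'(\ell^*)=0$ and $\om_+'(\ell^*)>h$ hold. We therefore obtain in the same way the contraction interval $[r_0,y_0]$, with $\ell<r_0<y_0<\ell^*$.

\paragraph{Step 4: the middle interval (terminating case).} Put $q=a$. In the variant, put instead $q=p-\zeta/\lambda_-$, with a new unknown $\zeta>0$. On $[q,y_1]$, let $u_+=\ph_1-\gamma E_q$ and $w_+=\om_1+\gamma'E_q$. Write $q^*=q+\lambda^{-1}\log(\lambda/\eta)$, with a new unknown $\eta>0$. Impose
\begin{gather*}
G(y_1)=G'(y_1)=0,\qquad w_+(q)=w_+(q^*),\\
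u_+(y_1)=u_-(y_1),\qquad u_+(q^*)-u_+(q)=\kappa,\qquad u_+'(q^*)=0 .
\end{gather*}
In the variant, also impose $G(q)=0$.

In the limit, the conditions on $G$ at $y_1$ give $2\om'(y_1)+h=0$ and determine $\om_1$. The root $y_1$ is simple because $\om''<0$. As $\kappa\to0$ it tends to $h/(4z)+O(h^2)$, so $a^*<y_1<b^*$. The limit interval $[q,y_1]$ contains $0$ and has length $O(h)$. Here and below the implied constants are uniform for small $\kappa$.

The equation $w_+(q)=w_+(q^*)$ gives $\gamma'=0$. Let $G_0(x)=\om_1(x)-\om(\max\{x,a\})+h$. By \eqref{e:outer},
\[
G_0(x)=\int_x^{y_1}e^{x-y}g(y)\,dy,\qquad
g=\begin{cases}2\om'+h&\text{on }(a,y_1),\\ \pi_c-\om(a)+h&\text{on }(p,a).\end{cases}
\]
The function $g$ is positive. On $(a,y_1)$ this follows from $\om''<0$, and on $(p,a)$ from $\pi_c-\om(a)\ge\pi_c(a)-\om(a)=\om'(a)>0$. Also $g=O(h)$ on $[q,y_1]$. Thus $G_0=O(h^2)$ there, and
\begin{equation}\label{e:G0}
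0<G_0<2h\ \text{ on }[q,y_1),\qquad G_0''(y_1)=-2\om''(y_1)>0 .
\end{equation}
In the variant, the extra equation becomes $\Gamma(1-e^{-\zeta})=G_0(p)$. It has a simple root $\zeta>0$ because $\Gamma>2h$.

For the producer, the limit equations are $\ph_1(y_1)=\ph(y_1)$, $\gamma=\kappa$ and $\eta=-\ph_1'(q)/\kappa$. On $[q,y_1]$ we have $\ph_1=O(h)$ and $\ph_1'=-2k+O(h)$. So $\eta>0$ and (F1) applies.

The function $\tph_1'=\ph_1+x^2$ is decreasing on $[q,y_1]$, and its value at $y_1$ is $-\ph'(y_1)>0$. Hence $-2k<\ph_1'<0$, and
\[
\ph_1(q)\ge\ph_1(0)=\tph_1'(0)>-\ph'(y_1).
\]
The last quantity has a positive limit as $\kappa\to0$. So $m=u_+(q)$, whose limit is $\ph_1(q)-\kappa$, satisfies
\begin{equation}\label{e:m}
u_-(a)<m<m+\kappa<u_-(y_h).
\end{equation}
Define $p'\in(y_h,p)$ by $u_-(p')=m$. Its limit lies strictly between those of $y_h$ and $p$, so $p'<q$. This completes the definition of the rules.

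\paragraph{Step 5: the producer's inequalities.} The functions $u_\pm$ are Lipschitz and have the smoothness required in (V1). We claim that they have the following shapes.
\begin{itemize}
\item $\tu_i$ increases strictly up to $b^*$, then decreases strictly by $\kappa$, and is constant on the last component of $P_i$.
\item $u_i$ is constant on the first component of $P_i$, increases strictly by $\kappa$ up to $\ell^*$, and decreases strictly afterwards. In the terminating case there is one exception: $u_i$ is constant on the middle component of $P_i$, and then increases strictly by $\kappa$ up to the target of that component.
\end{itemize}
Away from the layers, this follows from (F1) and the bounds on the outer derivatives in Steps 1--4, since the zeros at $a$, $a^*$, $\ell^*$ and $b^*$ are simple. In the layers at $b$ and $y_2$, (F2) gives $\tu_i'<0$ inside the interval, and hence $u_i'<0$. In the layers at $\ell$ and $y_0$, it gives $u_i'>0$, and hence $\tu_i'>0$. In the layers at $p$ and $q$, it gives the stated signs of $u_i'$. There the layer adds a positive amount to the outer derivative, so $\tu_i'>0$. This proves the claim.

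By \eqref{e:m}, the second peak of $u_i$ is lower than $u_i(\ell^*)$. The shapes therefore imply (V2). Condition (V3) needs checking only on $[p',q]$, where $u_+=m\ge u_-$.

For (V1), consider the points $\ell$, $r_0$, $a$, $b$ and $r_2$. At each of them, the second derivative of $u_i$ from the continuation side is positive, by (F2) or because $\ph''(a)>0$. On the impulse side the second derivative is zero, so $L_iu_i+f_i<0$ at the point. Where $u_i$ is constant, $L_iu_i+f_i$ has derivative $-2x>0$. Where $\tu_i$ is constant, it has derivative $2k-2x<0$, because $b^*>k$. It is therefore negative throughout the interior of $P_i\setminus C_i$.

\paragraph{Step 6: the consumer's inequalities.} Put $\psi_+=2w_-'+h_+$ and $\psi_-=-2w_+'+h_-$. On $C_i\setminus P_i$ we have $L_iw_i+\pi_c=\psi_i$. On the intersection of the two continuation sets we have $L_+G=-\psi_+$.

At $y_h$ and $y_1$ we have $G=G'=0$, and $G''$ has a positive limit on the continuation side. So $G>0$ on a fixed interval to the left of each point, and $\psi_+=-\eps G''<0$ at the point. To its right, $\psi_+$ is decreasing on the corresponding component of $C_+\setminus P_+$. This is because $w_-''$ converges there uniformly to $\om_-''<0$ or $\om''<0$. Thus $\psi_+<0$ on $C_+\setminus P_+$.

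In the same way, $G<H$ just to the right of $y_\ell$, and $\psi_-<0$ on $C_-$. Uniform convergence now gives $0<G<H$ on $(y_\ell,y_h)$.

On $[y_2,r_2]$ we have $L_+G=-\psi_+>0$ and $G(y_2)=G'(y_2)=0$. So $G$ is initially positive and has no positive local maximum, which gives $G\ge0$. Also $G\to0$ uniformly on this interval. For $x\ge r_2$ we have $G(x)=w_-(b^*)-w_-(x)$. By (F2), $w_-$ first decreases on $[b^*,b]$ and then returns to $w_-(b^*)$. It stays above its outer part because $\gamma'>0$. Hence $0\le G<H$ on $[y_2,\infty)$, by \eqref{e:small}. By reflection, $0<G\le H$ on $(-\infty,y_0]$. This settles the perpetual case.

In the terminating case it remains to consider $[p',y_1]$. The function $w_-$ is decreasing on $[y_h,p]$, since its outer part and its layer both are. It equals $w_-(a)$ on $[p,a]$. So $G$ is nondecreasing on $[p',q]$, where $w_+$ is constant.

Suppose first that $q=a$. Then $G\to G_0$ uniformly on $[q,y_1]$, so $0\le G<H$ there by \eqref{e:G0} and the argument at $y_1$ above. It follows that $G<H$ on $[p',q]$. By \eqref{e:gap},
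\[
G(p')=G(a)-\big(w_-(p')-w_-(a)\big)<0 .
\]
This is the endpoint condition in (W1) at $p'$, which is the only discontinuity of $w_\pm$.

In the variant, $G(q)=0$, so $G\le0$ on $[p',q]$ and the endpoint condition holds again. On $[q,p]$ we have $w_+'=o(\lambda)$ and $w_-'\le-(\Gamma e^{-\zeta}+o(1))\lambda$, so $G$ is increasing there. On $[p,y_1]$ it converges uniformly to $G_0$. As before, $0\le G<H$ on $[q,y_1]$.

This proves (W1)--(W3). In the perpetual case and in the variant, we have shown that $G\le H$ everywhere, $G\le0$ on $P_+\cap C_+$, and $G\ge0$ elsewhere. Since $P_-\cap C_-=\emptyset$, these two equilibria will be free of empty threats.

\paragraph{Step 7: the play.} Each set $C_i\setminus P_i$ lies in the continuation set of the other regime, and no target of regime $i$ lies in $P_i$. So at one instant there is at most one impulse, followed by at most one switch. After the first exit from a continuation interval, the market restarts from finitely many interior points. The waiting times between instants with moves therefore stochastically dominate an i.i.d.\ positive sequence. Moves do not accumulate, and $\sum_ne^{-\tau_n}$ is square integrable, as required in \cite{ACLL}. Proposition~\ref{p:ver} now shows that the rules form an equilibrium.

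Each expansion phase in $(\ell,y_h)$ ends at $y_h$ almost surely. In the perpetual case, every play enters the cycle and each contraction phase in $(y_\ell,b)$ ends at $y_\ell$. So $S=\infty$.

In the terminating case, the price in contraction has scale function $e^{\nu x}$. Starting from $y_h$, it reaches $p$ before $y_\ell$ with probability $\alpha$. It is then sent to $a^*$ and remains in $[a,b]$, which does not meet $C_-$. The strong Markov property gives (a) and (b). Part (c) follows from $\E[S]=2/\alpha-1$, from $\eps\nu\to1$, and from the convergence of the thresholds. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}

Let $v_\pm$ be the producer's payoffs in the given equilibrium, and let $u_-=v_--kx$. He can always begin with an impulse, so
\begin{equation}\label{e:lip}
|v_i(x)-v_i(y)|\le\kappa+k|x-y| .
\end{equation}
Also $v_-(y_\ell)=v_+(y_\ell)$. We may assume that $\delta\le\varrho$.

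\emph{The value of the cycle.} Start from $(y_\ell,+)$, and let $\tau$ be the exit time from $(y_\ell-\delta,y_h+\delta)$. Before $\tau$ there is no impulse, and outside $[y_\ell,y_h]$ the drift points towards this interval. The distance from $X_t$ to $[y_\ell,y_h]$ is thus at most $2\sqrt{2\eps}\sup_{s\le t}|W_s|$. It follows that $\E[e^{-\tau}]\to0$ as $\eps\to0$, uniformly over the equilibria considered. We have
\[
v_+(y_\ell)=\E\Big[\int_0^\tau e^{-t}\pi_p(X_t)\,dt+e^{-\tau}v_{I_\tau}(X_\tau)\Big],
\]
and $v_{I_\tau}(X_\tau)-v_+(y_\ell)$ is bounded by \eqref{e:lip}. Hence $v_+(y_\ell)=\pi_p(-z)+O(\varrho)+o(1)$, which means that
\[
u_-(y_\ell)=k-z^2+O(\varrho)+o(1).
\]

\emph{A comparison function.} Let $(y,m)$ lie in a small closed neighbourhood of $(-z,k-z^2)$. The function $\Phi_C$ with $\Phi_C(y)=m$ then has $C<2$, $\Phi_C(y)>0$ and $-2k<\Phi_C'(y)<0$. Only these properties were used for the producer to the right of $y_\ell$ in contraction. So Steps 1, 2 and 5, with the condition $u(y)=m$ in place of \eqref{e:cyc}, give a $\mathcal C^1$ function $u$ on $[y,\infty)$ and a set $P=[p,a]\cup[b,\infty)$ with the following properties.
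\begin{itemize}
\item $L_-u+f_-$ vanishes off $P$ and is negative in the interior of $P$.
\item The function $u+kx$ satisfies the inequality in (V2) on $[y,\infty)$. Equality holds exactly for impulses from $[p,a]$ to $a^*$ and from $[b,\infty)$ to $b^*$.
\item $\tu(x)>\tu(y)$ for all $x>y$.
\end{itemize}
By compactness, the smallness required of $\kappa$, and then of $\eps$, is uniform in $(y,m)$. For small $\varrho$ and $\eps$, we can therefore take $(y,m)=(y_\ell,u_-(y_\ell))$. Extend $u$ by $u=u_-$ to the left of $y_\ell$. For $x'<y_\ell<x$, \eqref{e:lip} gives
\[
\tu(x')-\kappa\le\tu(y_\ell)<\tu(x).
\]
So the inequality in (V2) is also strict for impulses from $x$ to $x'$.

\emph{Identification of the producer's rule.} Start from $(x,-)$ with $x>y_\ell$. The consumer does not move while the price exceeds $y_\ell$. The producer can use $P$ and its targets until the price reaches $y_\ell$, and then return to his equilibrium rule. This shows that $u_-(x)\ge u(x)$.

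Now apply It\^o's formula to $u$ along the equilibrium play, until the price first enters $(-\infty,y_\ell]$. We pass to the limit as in the proof of Proposition~\ref{p:ver}. This gives $u_-(x)\le u(x)$. The inequality is strict if the market rests at an initial point $x$ in the interior of $P$. It is also strict if the play begins with an impulse other than those listed above.

Since $P_-$ is closed, it follows that $P_-\cap(y_\ell,\infty)=P$, with targets $a^*$ and $b^*$. After each switch at $y_h$, the price thus has a fixed positive probability of reaching $p$ before $y_\ell$. In that event it is confined to $[a,b]$ and no further switch occurs. \qed

\subsection{Proof of Proposition~\ref{p:test}}

Let $y(\eps)=(y_\ell,y_h)$ be the switching thresholds of the terminating equilibrium. Let $Y_\eps(z',h')$ be those of the perpetual equilibrium for $(z',k',\kappa,h',h',1)$. By (F1), $Y_\eps$ is continuous on a fixed neighbourhood of $(z,h)$. As $\eps\to0$, it converges uniformly there to the local homeomorphism
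\[
Y_0(z',h')=\big(-z'-d(h'),\,-z'+d(h')\big).
\]
Also $y(\eps)\to Y_0(z,h)$. For small $\eps$, the map $y\mapsto y-Y_\eps(Y_0^{-1}(y))+y(\eps)$ sends a small closed ball around $Y_0(z,h)$ into itself. Brouwer's theorem gives $(z_\eps,h_\eps)\to(z,h)$ with $Y_\eps(z_\eps,h_\eps)=y(\eps)$. The two equilibria now have the same switching thresholds.

Choose $\delta>0$, independent of $\eps$, such that both cycles are $\delta$-isolated. Drive the two markets by the same Brownian motion. Their paths coincide until, during some phase, the price moves a distance $\delta$ from its starting point against the drift. In each phase this has probability at most
\[
\PP\Big(\sup_{t\ge0}\big(\sqrt{2\eps}\,W_t-t\big)\ge\delta\Big)=e^{-\delta/\eps}.
\]
The observations up to the $n$-th switch are therefore identical with probability at least $1-ne^{-\delta/\eps}$. On that event, any test is wrong for one of the two markets. \qed

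\end{document}
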